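\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the optimal acceleration of gradient descent with second order dynamics for switching cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum accelerates gradient descent on a fixed cost, but a system that learns in real time does not choose which cost it sees next. We determine how much acceleration is possible when the cost switches arbitrarily fast among $m$ smooth convex functions with a common minimizer, and one gradient of the active cost is available per step. Under persistent excitation with condition number $\kappa$, the optimal number of excitation windows per halving of the parameter error is $\min\{\kappa,\sqrt{2^m\kappa}\}$, up to factors subexponential in $m$. Without excitation, the same expression with $\kappa=LR^2/\epsilon$ gives the optimal number of steps at which the loss exceeds $\epsilon$, up to logarithmic factors. Acceleration therefore survives any fixed number of costs, and about $\log_2\kappa$ costs remove it. The upper bounds are attained by a high-order tuner that is stable for every switching signal. The lower bounds hold for all randomized first order methods, already on noiseless least squares.
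\end{abstract}

\section{Introduction}

An adaptive controller receives gradient information from the operating condition that the plant happens to be in. A federated learner receives it from whichever client is available. In both cases the cost changes for reasons outside the algorithm's control, and an inactive cost cannot be consulted. The first requirement on such an algorithm is stability. The second is speed. On a fixed cost, momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ \citep{nesterov}, and one would like to know how much of this gain survives when the cost changes.

The High-order Tuner (HT) of \citet{morse} has been the main tool for this question in adaptive control. \citet{gaudio} and \citet{moreu} gave discrete time HTs that resemble Nesterov's method and are stable for time varying costs with a common minimizer. \citet{gibson} enlarged the range of stable gains and then argued, in their Section 6, that acceleration should not be expected without further assumptions. Their example has two costs. It withholds the second for as long as it likes, so no convergence time can be guaranteed.

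That example delays every algorithm equally, and so it does not decide whether some algorithm can beat gradient descent. There are two standard ways to make the comparison. One is to assume persistent excitation and compare exponential rates. The other is to assume no excitation and count the steps at which the loss is large, whenever they occur. We settle both for arbitrary switching among $m$ costs, and both are governed by
\begin{equation}\label{eq:law}
\min\bigl\{\kappa,\ \sqrt{2^m\kappa}\,\bigr\}.
\end{equation}
With two costs, as in the example, Nesterov's rate is attainable up to a constant. Each additional cost slows the best possible method by a factor of about $\sqrt2$. With logarithmically many costs the pessimistic conclusion of \citet{gibson} becomes a theorem about all first order methods. The exponential appears because the relevant count is the number of \emph{sets} of costs that can be active together.

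Section \ref{sec:problem} states the problem and the update rule. Section \ref{sec:main} proves the upper and lower bounds, and Section \ref{sec:lit} relates them to earlier work. Section \ref{sec:less} weakens the information given to the tuner. Section \ref{sec:conc} concludes.

\section{Problem Statement and Update Rule}\label{sec:problem}

There are $m$ unknown functions $f^0,\dots,f^{m-1}:\R^d\to\R$, called \emph{modes}. The cost at time $t=0,1,\dots$ is $f_t=f^{i_t}$. At each step the tuner commits to an estimate $x_t$, is told the index $i_t$, and evaluates $\nabla f_t$ at one point of its choice. The switching signal $(i_t)$ has no dwell time and may depend on everything the tuner has done, including $x_t$. Norms are Euclidean, and our bounds do not depend on $d$.

\begin{assump}\label{a1}
Every mode is convex and has an $L$-Lipschitz gradient. The tuner knows $L$ and $m$.
\end{assump}
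\begin{assump}\label{a2}
The modes have a common minimizer $x^*$.
\end{assump}

We subtract constants so that $f^i(x^*)=0$, and we write
\[
R=\norm{x_0-x^*},\qquad F_S=\sum_{i\in S}f^i .
\]
Each $F_S$ is convex, nonnegative and $mL$-smooth. Assumptions \ref{a1} and \ref{a2} hold throughout. The next one is used only where stated.

\begin{assump}[persistent excitation]\label{a3}
There are known constants $T$ and $\sigma\in(0,L]$ such that the set $S$ of modes active in any $T$ consecutive steps satisfies $F_S(x)\ge\frac\sigma2\norm{x-x^*}^2$ for all $x$. We put $\kappa=L/\sigma$.
\end{assump}

\begin{defi}[optimal time constant]
$\Theta^*(m,\kappa,T)$ is the infimum of the numbers $\Theta$ with the following property. For some $C$, in every dimension there is a possibly randomized tuner with $\mathbb E\norm{x_t-x^*}\le C\,2^{-t/\Theta}R$ for all $t$ and all problems satisfying Assumptions \ref{a1}--\ref{a3}.
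\end{defi}

\begin{defi}[bad step]
Given a tolerance $\epsilon>0$, step $t$ is \emph{bad} if $f_t(x_t)>\epsilon$. We put $\kappa_\epsilon=LR^2/\epsilon$.
\end{defi}

The usual HT has an integrator state $z$ and a filter state $y$. Ours has one integrator $z$ and a bank of filters. For each nonempty set $S$ of modes there is a state $y_S$ and a counter $n_S$, created on first use. Initially $z=y_S=x_0$ and $n_S=0$. An update of filter $S$, with $n=n_S$, is
\begin{subequations}\label{eq:ht}
\begin{align}
q&=\beta_nz+(1-\beta_n)y_S, & \beta_n&=\frac2{n+2},\label{eq:hta}\\
y_S&\leftarrow q-\frac1{mL}\nabla F_S(q), & n_S&\leftarrow n+1,\label{eq:htb}\\
z&\leftarrow z-\eta_n\nabla F_S(q), & \eta_n&=\frac{n+1}{8m^2L}.\label{eq:htc}
\end{align}
\end{subequations}

The gradient $\nabla F_S(q)$ has to be collected one mode at a time. To \emph{open a job} for $S$ is to compute $q$ by \eqref{eq:hta}. Each mode $i\in S$ then \emph{owes} the job the vector $\nabla f^i(q)$. Whenever the active mode owes a gradient, the tuner evaluates it. A job is \emph{complete} when it is owed nothing.

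Time is divided into epochs $k=1,2,\dots$, by rules given in \S\ref{sec:pe} and \S\ref{sec:convex}. At the end of epoch $k$ the tuner does the following, in order.
\begin{enumerate}
\item It closes the complete jobs one at a time, applying \eqref{eq:htb} and \eqref{eq:htc} for each.
\item It discards job $k-2m$ if that job is still open.
\item It opens job $k$ for a nonempty set $S_k$ of modes, all of which were active in epoch $k$.
\end{enumerate}
Unless we say otherwise, $S_k$ consists of all the modes active in epoch $k$.

\begin{rem}
The usual definition of persistent excitation sums the costs over a window with repetitions. It is implied by Assumption \ref{a3}, and it implies Assumption \ref{a3} with $\sigma/T$ in place of $\sigma$. No single mode has to be strongly convex, and any mode may be absent for arbitrarily long.
\end{rem}

\section{Acceleration for switching functions}\label{sec:main}

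We first prove stability, which holds however the epochs are chosen. Both upper bounds follow from the same Lyapunov inequality. Both lower bounds then follow from one family of least squares problems.

\subsection{Warm-up: stability for every switching signal}

Let $A_n=n(n+1)/(16m^2L)$. Then
\begin{equation}\label{eq:A}
A_{n+1}=A_n+\eta_n,\qquad \beta_n=\frac{\eta_n}{A_{n+1}},\qquad \frac{A_{n+1}}{2mL}\ge2m\eta_n^2 .
\end{equation}
Start with $v_S=0$, and whenever filter $S$ is updated set
\begin{equation}\label{eq:v}
v_S=F_S(q)-\frac1{2mL}\norm{\nabla F_S(q)}^2 .
\end{equation}
By smoothness, $v_S\ge F_S(y_S)\ge0$ whenever $n_S\ge1$.

\begin{prop}\label{prop:stab}
For every switching signal and every division into epochs, the following hold.
\begin{enumerate}
\item[(a)] At least $K/2-m$ jobs have been completed and closed by the end of epoch $K$.
\item[(b)] At all times
\begin{equation}\label{eq:W}
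W:=\tfrac12\norm{z-x^*}^2+\sum_SA_{n_S}v_S\le\tfrac12R^2 .
\end{equation}
\item[(c)] The states $z$, $y_S$ and all query points stay within distance $R$ of $x^*$.
\end{enumerate}
All three remain true if some complete jobs are closed without their update.
\end{prop}

\begin{proof}
We first show that few jobs can be waiting. We then use this to control the error made because $z$ moves while a job waits.

A mode acquires a debt only at the end of an epoch in which it was active, and in that epoch it paid its previous debt. By induction, each mode owes at most one job. At the start of an epoch every open job is owed something, so at most $m$ jobs are open in any epoch. A discarded job was open for $2m$ epochs. Hence at most $mK/(2m)$ of the first $K$ jobs have been discarded by the end of epoch $K$, and at most $m$ are still open. This proves (a).

When job $k$ is opened, all modes in $S_k$ have paid their earlier debts, so no earlier job for the same set is still open. Consequently $y_S$, $n_S$ and $v_S$ do not change while a job for $S$ waits.

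Consider the update made by job $k$, with set $S$, counter $n$ and point $q$. Let $z^{(k)}$ be the value of $z$ when the job was opened. Put $g=\nabla F_S(q)$ and $d_k=\eta_ng$, and let $v_S^+$ be the new value \eqref{eq:v}. By \eqref{eq:A} we have $A_{n+1}q=\eta_nz^{(k)}+A_ny_S$. Using this and convexity,
\begin{align*}
A_{n+1}v_S^+-A_nv_S
&\le A_n\bigl(F_S(q)-F_S(y_S)\bigr)+\eta_nF_S(q)-2m\norm{d_k}^2\\
&\le g^\top\bigl(A_n(q-y_S)+\eta_n(q-x^*)\bigr)-2m\norm{d_k}^2\\
&=d_k^\top(z^{(k)}-x^*)-2m\norm{d_k}^2 .
\end{align*}
The first term of $W$ changes by $-d_k^\top(z-x^*)+\frac12\norm{d_k}^2$, where $z$ is the value just before the update. Therefore
\begin{equation}\label{eq:dW}
\Delta W\le d_k^\top(z^{(k)}-z)-\bigl(2m-\tfrac12\bigr)\norm{d_k}^2 .
\end{equation}
The vector $z^{(k)}-z$ is the sum of the steps $d_l$ applied while job $k$ was open. By the discarding rule, these have $|l-k|\le2m-1$.

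Now sum \eqref{eq:dW} over all updates made so far. Each unordered pair $\{k,l\}$ contributes at most one cross term, of size at most $\frac12(\norm{d_k}^2+\norm{d_l}^2)$, and each index has at most $2(2m-1)$ partners. The cross terms total at most $(2m-1)\sum_k\norm{d_k}^2$. So $W$ never exceeds its initial value, which is (b).

By (b), $z$ stays in the ball of radius $R$ about $x^*$. The convex combination \eqref{eq:hta} preserves this ball, and so does the gradient step \eqref{eq:htb}, by Lemma \ref{lem:gd}. This gives (c). A job closed without its update changes no state and does not affect the argument.
\end{proof}

\begin{rem}
\citet{gibson} keep the cost out of their Lyapunov function because it varies with time. Each $F_S$ is a fixed function, so it can appear in \eqref{eq:W}. This is what permits the gains $\eta_n$ to grow without bound. Sharing $z$ makes all the filters draw on the single budget $R^2/2$, and this gives the factor $\sqrt{2^m}$ below in place of $2^m$.
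\end{rem}

\subsection{The persistently exciting setting}\label{sec:pe}

Let the epochs be consecutive blocks of $T$ steps. At the end of the first epoch at which $\sum_Sn_S^2\ge64m^2\kappa$, restart the whole tuner from
\[
\bar y=\frac1\Lambda\sum_SA_{n_S}y_S,\qquad \Lambda=\sum_SA_{n_S},
\]
and repeat. The estimate $x_t$ is the latest starting point. No function values are used.

\begin{thm}\label{thm:pe}
Under Assumptions \ref{a1}--\ref{a3}, this tuner satisfies
\[
\norm{x_t-x^*}\le2^{-\lfloor t/\Theta\rfloor}R,\qquad
\Theta=19\,mT\min\bigl\{8m\kappa,\ \sqrt{2^m\kappa}\,\bigr\}.
\]
If Assumption \ref{a3} fails, its states and query points still stay within distance $R$ of $x^*$.
\end{thm}

\begin{proof}
At a restart $\Lambda\ge\sum_Sn_S^2/(16m^2L)\ge4/\sigma$. Every set with $n_S\ge1$ is the set of modes of a window. Convexity, Assumption \ref{a3} and \eqref{eq:W} give
\[
\norm{\bar y-x^*}^2\le\frac1\Lambda\sum_SA_{n_S}\norm{y_S-x^*}^2
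\le\frac2{\sigma\Lambda}\sum_SA_{n_S}v_S\le\frac{R^2}4 .
\]
So each restart halves the error.

Let $H=\min\{8m\kappa,\sqrt{2^m\kappa}\}\ge1$. After $a=\sum_Sn_S$ updates we have $\sum_Sn_S^2\ge\max\{a,a^2/2^m\}$, so the restart condition holds once $a\ge8mH$. By Proposition \ref{prop:stab}(a) this takes at most $\lceil16mH+2m\rceil\le19mH$ epochs. The last statement follows from Proposition \ref{prop:stab}(c), since $\bar y$ is a convex combination of the $y_S$.
\end{proof}

\subsection{The smooth convex setting without excitation}\label{sec:convex}

Here the tuner is given $\epsilon$, and it observes the value of the normalized cost along with each gradient. In noiseless regression this value is the squared residual. It does not need to know $R$.

The tuner marks some sets $S$ as \emph{solved} and stores for each a point $\hat x_S$ with $F_S(\hat x_S)\le\epsilon$. At first only the empty set is solved, with $\hat x_\emptyset=x_0$. There are two rules.
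\begin{itemize}
\item Let $S$ be the set of modes seen so far in the current epoch. The estimate is $x_t=\hat x_S$. The epoch ends after step $t$ if $S\cup\{i_t\}$ is not solved.
\item When a complete job for $S$ is closed, the tuner computes the right side of \eqref{eq:v}. If it exceeds $\epsilon$, the usual update is made. Otherwise no update is made, and $S$ is marked solved with $\hat x_S=q-\nabla F_S(q)/(mL)$.
\end{itemize}

\begin{thm}\label{thm:cvx}
Under Assumptions \ref{a1} and \ref{a2}, this tuner satisfies $\norm{x_t-x^*}\le R$ for all $t$. Over the infinite horizon, its number of bad steps is at most
\[
\mathcal N(\epsilon):=6m^2\sqrt{2^m\kappa_\epsilon}+6m2^m .
\]
\end{thm}

\begin{proof}
Boundedness follows from Proposition \ref{prop:stab}(c) and Lemma \ref{lem:gd}. If $i_t$ has already been seen in the current epoch, then $f_t(x_t)\le F_S(\hat x_S)\le\epsilon$. So an epoch contains at most $m$ bad steps, however long it lasts, and it remains to count epochs.

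By the second rule, $v_S>\epsilon$ whenever $n_S\ge1$. Then \eqref{eq:W} gives $\sum_Sn_S^2\le8m^2\kappa_\epsilon$. By Cauchy--Schwarz there are at most $m\sqrt{8\cdot2^m\kappa_\epsilon}$ updates in all.

The first job for $S$ that is closed without an update marks $S$ as solved. One more job for $S$ may be opened at the end of that same epoch, but no later epoch ends with the set $S$. So at most $2^{m+1}$ jobs are closed without an update. By Proposition \ref{prop:stab}(a), the number $K$ of epochs that ever end satisfies
\[
K\le2m\sqrt{8\cdot2^m\kappa_\epsilon}+2^{m+2}+2m .
\]
There are at most $m(K+1)\le\mathcal N(\epsilon)$ bad steps.
\end{proof}

\subsection{Matching lower bounds}\label{sec:lower}

The classical lower bound uses a chain of coordinates, of which each gradient reveals one more \citep{nesterov}. A chain of length $M$ has condition number of order $M^2$. Adding shortcuts would improve the conditioning, but a gradient would then reveal the far end of a shortcut. Switching avoids this: we give each mode shortcuts across exactly those parts of the chain that are explored while the mode is absent. The active modes then bypass all of the chain except the short piece currently being explored.

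\begin{defi}[gaps and covered lists]
Let $S^0,\dots,S^{P-1}$ be subsets of $\{1,\dots,m-1\}$. Call the indices $0,\dots,P-1$ \emph{phases}. A \emph{gap} of mode $i$ is a maximal run of consecutive phases $p$ with $i\notin S^p$. For an integer $\nu\ge1$, the list is \emph{$\nu$-covered} if, for every $p$, the phases other than $p$ are covered by at most $\nu$ gaps of modes in $S^p$.
\end{defi}

Fix a list and integers $\tau,J\ge1$. Put $M=P\tau$ and $N=JM$. For $c=0,\dots,J-1$, \emph{cycle} $c$ is the integer interval $[cM,(c+1)M]$. Phase $p$ of that cycle is the interval $cM+[p\tau,(p+1)\tau]$. In this way the gaps of mode $i$ become a family $\mathcal G_{i,c}$ of disjoint intervals in cycle $c$.

Take $x_0=0$, and define $x^*\in\R^N$ by $x^*_j=2^{-c}$ for $cM<j\le(c+1)M$. For $\xi\in\R^N$ let
\[
r_0=0,\qquad r_j=1-\xi_j/x_j^*\quad(1\le j\le N),
\]
and let $\bar r_I$ be the mean of $r$ over an interval $I$. The modes are
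\begin{subequations}\label{eq:hard}
\begin{align}
f^0(\xi)&=\frac L8\sum_{c=0}^{J-1}4^{-c}\sum_{cM<j\le(c+1)M}(r_j-r_{j-1})^2,\\
f^i(\xi)&=\frac L8\sum_{c=0}^{J-1}4^{-c}\sum_{I\in\mathcal G_{i,c}}\ \sum_{j\in I}(r_j-\bar r_I)^2\qquad(i\ge1).
\end{align}
\end{subequations}
These are least squares costs that vanish at $x^*$. For $j\ge1$ in cycle $c$ we have $4^{-c}r_j^2\le(\xi_j-x^*_j)^2$. Each coordinate occurs in at most two differences of $f^0$ and in at most two intervals of any other mode. Hence $f^i(\xi)\le\frac L2\norm{\xi-x^*}^2$ for all $i$, and Assumption \ref{a1} holds.

Let $V_k$ be the span of the first $k$ coordinate vectors, and let $p(k)=\lfloor k/\tau\rfloor\bmod P$. For $k<N$,
\begin{equation}\label{eq:chain}
\xi\in V_k\quad\Longrightarrow\quad\nabla f^0(\xi)\in V_{k+1}\quad\text{and}\quad\nabla f^i(\xi)\in V_k\ \text{ for all }i\in S^{p(k)} .
\end{equation}
Indeed, $r_j=1$ for $j>k$, so any term supported beyond $k$ has zero gradient. This gives the first claim. For the second, no gap of a mode in $S^{p(k)}$ contains both $k$ and $k+1$.

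Property \eqref{eq:chain} limits methods that stay in the span of their gradients. Lemma \ref{lem:hide} extends it to all methods. It embeds the problem at random in a larger space, so that each point named by the tuner has a \emph{shadow} in $\R^N$ that obeys the span restriction.

\begin{thm}\label{thm:lower}
Suppose there is a $\nu$-covered list of $P$ nonempty subsets of $\{1,\dots,m-1\}$. If $T\ge2m$ and $\kappa\ge48P\nu^2$, then
\[
\Theta^*(m,\kappa,T)\ge\frac T{42}\sqrt{P\kappa}.
\]
This holds for least squares costs, even if the tuner knows the whole switching signal in advance and observes function values.
\end{thm}

\begin{proof}
Take $\tau=\lfloor\sqrt{\kappa/(48P)}\rfloor\ge\nu$. Divide time into frames $k=0,1,\dots$ of length $T'=\lfloor T/2\rfloor\ge m$. Frame $k$ shows every mode of $S^{p(k)}$, with repetitions as needed, and then shows mode $0$ once, at its last step.

We first verify Assumption \ref{a3}. Every window of $T$ steps contains a whole frame, so it suffices to consider $S=S^p\cup\{0\}$. Write $F_S=\frac L8\sum_c4^{-c}E_c$, where $E_c$ is the sum of the squares in \eqref{eq:hard} that belong to cycle $c$ and to modes in $S$. Let $o_c$ be the oscillation $\max r-\min r$ over cycle $c$.

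The cycle is covered by phase $p$ and at most $\nu$ gaps of modes in $S^p$, with neighboring intervals sharing at least a point. So $o_c$ is at most the sum of the oscillations over these intervals. The squared oscillation over a gap $I$ is at most $2\sum_{j\in I}(r_j-\bar r_I)^2$. Over phase $p$ it is at most $\tau$ times the sum of the squared differences there. By Cauchy--Schwarz,
\begin{equation}\label{eq:osc}
o_c^2\le(2\nu+\tau)E_c\le3\tau E_c .
\end{equation}
Since $r_0=0$, for $cM<j\le(c+1)M$ we have
\[
|\xi_j-x_j^*|=2^{-c}|r_j|\le\sum_{c'\le c}2^{-(c-c')}\,\bigl(2^{-c'}o_{c'}\bigr).
\]
Convolution with $(1,\frac12,\frac14,\dots)$ has norm at most $2$ on $\ell_2$. Therefore
\[
\norm{\xi-x^*}^2\le4M\sum_c4^{-c}o_c^2\le\frac{96P\tau^2}L F_S(\xi)\le\frac2\sigma F_S(\xi),
\]
as required.

Now fix $t$, let $c=\lceil t/(MT')\rceil$, and take $J=c+1$. Apply Lemma \ref{lem:hide}. By \eqref{eq:chain} and induction, the shadows of all points named in frame $k\le cM$ lie in $V_k$. In particular the shadow $\xi$ of $x_t$ lies in $V_{cM}$. Since $R^2\le4M/3$,
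\[
\norm{\xi-x^*}^2\ge M4^{-c}\ge\tfrac34\,4^{-c}R^2 .
\]
So with probability at least $\frac12$ the tuner's error at time $t$ is at least $2^{-c-1}R$. Averaging over the embedding, some fixed problem has expected error at least $\frac18\,2^{-t/(MT')}R$. As $t$ was arbitrary,
\[
\Theta^*\ge MT'\ge P\cdot\frac12\sqrt{\frac\kappa{48P}}\cdot\frac T3\ge\frac T{42}\sqrt{P\kappa}.\qedhere
\]
\end{proof}

From here on, $c_0$ denotes a positive absolute constant whose value may change.

\begin{cor}\label{cor:pe}
Let $m\ge2$, $T\ge2m$ and $\kappa\ge48$.
\begin{enumerate}
\item[(a)] If $\kappa\ge6\cdot8^m$, then $c_0m^{-1/4}\,T\sqrt{2^m\kappa}\le\Theta^*\le19m\,T\sqrt{2^m\kappa}$.
\item[(b)] In all cases, $\Theta^*$ is within a factor $2^{O(\sqrt{m\log m})}$ of $T\min\{\kappa,\sqrt{2^m\kappa}\}$.
\item[(c)] If $m\ge2\log_2\kappa$, then $\Theta^*\ge c_0T\kappa/\log\kappa$.
\end{enumerate}
\end{cor}

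\begin{proof}
The upper bounds come from Theorem \ref{thm:pe}. For the lower bounds we build covered lists.

Let $b,h\ge1$ with $bh\le m-1$, and put $B=\binom b{\lceil b/2\rceil}$. Write each phase $p<P=B^h$ with $h$ digits in base $B$. Give each digit position its own group of $b$ modes, and encode the $B$ digit values by the subsets of that group of size $\lceil b/2\rceil$. Let $S^p$ be the union of the codes of the digits of $p$.

Group the phases $p'\ne p$ by the most significant position at which they differ from $p$, and by their digit there. This gives fewer than $hB$ runs of consecutive phases. Distinct codes are incomparable, so in each run some mode of $S^p$ is absent throughout. The list is therefore $hB$-covered. The choice $b=h=1$ is always available and gives $\Theta^*\ge T\sqrt\kappa/42$.

For (a), take $h=1$ and $b=m-1$. Then $c_02^m/\sqrt m\le P=\nu\le2^{m-1}$, so Theorem \ref{thm:lower} applies.

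For (b) we may assume that $m$ is large. Take $b=\lceil\sqrt{m\log_2m}\,\rceil$ and $h_0=\lfloor(m-1)/b\rfloor$. Since $B\ge2^b/(b+1)$, we have $B^{h_0}\ge2^{m-O(b)}$. Choose the largest $h\in[1,h_0]$ with $48B^h(mB)^2\le\kappa$. If $h=h_0$ we are done. If $h<h_0$, maximality gives $P\ge\kappa2^{-O(b)}$, and hence $\sqrt{P\kappa}\ge\kappa2^{-O(b)}$. If no such $h$ exists, then $\kappa\le2^{O(b)}$ and the bound $T\sqrt\kappa/42$ suffices.

For (c) we may assume that $\kappa$ is large. Take $b=2$ and the largest $h$ with $192h^22^h\le\kappa$. Then $2h\le m-1$ and $P=2^h\ge c_0\kappa/\log^2\kappa$.
\end{proof}

For instance, with $m\sim\alpha\log_2\kappa$ modes and $\kappa\to\infty$, part (b) gives
\[
\Theta^*/T=\kappa^{\min\{1,\,(1+\alpha)/2\}+o(1)} .
\]
Every exponent between those of Nesterov's method and gradient descent occurs.

\begin{rem}
The proofs also cover restricted switching patterns. Suppose every window contains one of $P$ known sets that satisfy the inequality in Assumption \ref{a3}. Opening jobs only for these sets replaces $2^m$ by $P$ in Theorem \ref{thm:pe}. Conversely, any $P$ pairwise incomparable nonempty sets form a $P$-covered list. After adding mode $0$ to each, Theorem \ref{thm:lower} shows that the order $T\sqrt{P\kappa}$ is necessary for that pattern once $\kappa\ge48P^3$.
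\end{rem}

Without excitation only the earlier phases have to be covered. A binary counter does this, and it gives a result that is tight up to logarithms for all $m$.

\begin{thm}\label{thm:bad}
Let $\kappa_\epsilon\ge50$ and $\ell=\min\{m,\log_2\kappa_\epsilon\}$. Let $\mathcal N^*$ be the smallest bound on the expected number of bad steps that randomized tuners observing values and gradients can guarantee in every dimension, under Assumptions \ref{a1} and \ref{a2}. Then
\[
c_0\ell^{-3}\le\frac{\mathcal N^*}{\min\{\kappa_\epsilon,\sqrt{2^m\kappa_\epsilon}\}}\le12\ell^2 .
\]
The lower bound holds for least squares costs and a signal that is fixed before the run but not disclosed.
\end{thm}

\begin{proof}
If $2^m\le\kappa_\epsilon$, the upper bound follows from Theorem \ref{thm:cvx}. Otherwise use gradient descent with step $1/L$. By Lemma \ref{lem:gd} it has $\sum_tf_t(x_t)\le LR^2/2$, and so at most $\kappa_\epsilon/2$ bad steps.

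For the lower bound, first suppose that $25m^32^m\le\kappa_\epsilon$. Let $P=2^{m-1}$, and let $S^p$ be the set of positions of the ones in the binary expansion of $p$. Group the phases $p'<p$ by the most significant bit at which they differ from $p$. Each group is a run on which that bit is zero, while it is one in $p$. So the phases before $p$ are covered by fewer than $m$ gaps of modes in $S^p$.

Use \eqref{eq:hard} with $J=1$ and $\tau=\lfloor\sqrt{\kappa_\epsilon/(50mP)}\rfloor\ge m$. By scaling we may take $R^2=M$. At each step $t<M$, draw $i_t$ independently and uniformly from $S=S^{p(t)}\cup\{0\}$.

On the event of Lemma \ref{lem:hide}, the shadow $\xi$ of $x_t$ lies in $V_t$, by \eqref{eq:chain}. Thus $r_0=0$ and $r_{t+1}=1$. The argument for \eqref{eq:osc}, applied to phases $0,\dots,p(t)$, gives $F_S(\xi)\ge L/(24\tau)$. So for some mode in $S$ the loss at $x_t$ is at least
\[
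\frac L{48m\tau}=\frac{LR^2}{48mP\tau^2}>\epsilon .
\]
That mode is drawn with probability at least $1/m$. The expected number of bad steps is therefore at least
\[
\frac M{2m}\ge c_0m^{-3/2}\sqrt{2^m\kappa_\epsilon}.
\]
By averaging, the same holds for some fixed embedding and signal.

If $25m^32^m>\kappa_\epsilon$, use only $m'$ modes, where $m'$ is the largest integer with $25m'^32^{m'}\le\kappa_\epsilon$. Then $1\le m'\le\ell$ and $2^{m'}\ge c_0\kappa_\epsilon/m'^3$. The preceding bound becomes $c_0\kappa_\epsilon/\ell^3$.
\end{proof}

\section{Connections to existing literature}\label{sec:lit}

\subsection{High-order tuner}

The three lines of \eqref{eq:ht} have the form of the HT in \citet{gibson}. \citet{gaudio} prove stability for adversarial regressors and a nearly optimal accelerated rate for constant ones. \citet{moreu} and \citet{gibson} treat general convex costs. The latter obtain summable losses and, when every cost is strongly convex, an exponential rate with time constant at least of order $\kappa$. Their results allow infinitely many different costs. Corollary \ref{cor:pe}(c) and Theorem \ref{thm:bad} show that logarithmically many already rule out acceleration in our two settings.

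Banks of estimators are familiar from multiple model adaptive control \citep{nb}. There the members of the bank are candidate models of the plant. Here they are indexed by sets of costs and share one integrator.

\subsection{Accelerated methods}

Apart from the delay term, Proposition \ref{prop:stab}(b) uses the standard potential argument for Nesterov's method. Two special cases of Theorem \ref{thm:pe} are immediate from that method. If every mode is strongly convex, one can run a separate copy for each mode. If every mode appears in every window, one can sum the gradients over a window. The difficulty arises when the exciting set of modes changes with time.

The closest accelerated guarantees for changing costs restrict the changes. \citet{rogozin} limit their number, and \citet{metelev} assume that the costs decrease pointwise. For consensus, \citet{dvinskikh} obtain acceleration under slow drift or long intervals between changes. \citet{kamijima} improve the asymptotic function value gap under a bound on temporal variability. None of these restrictions is imposed here.

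On the negative side, \citet{kovalev} show that the dependence on the network condition number cannot be accelerated in decentralized optimization over changing graphs. \citet{metelev} prove related bounds when few edges change per step. Those results place no limit on the number of distinct graphs. We are not aware of an earlier lower bound in terms of the number of distinct costs, or of the law \eqref{eq:law}.

\subsection{Online learning and asynchronous optimization}

Counting bad steps follows the mistake bound model of \citet{littlestone}. The epochs in \S\ref{sec:convex} resemble the phases of marking algorithms for paging \citep{fiat}. Bounding the average delay by the number of open jobs, and discarding the stalest gradients, are ideas from asynchronous stochastic gradient descent \citep{cohen,koloskova,mishchenko}. The binary decomposition in Theorem \ref{thm:bad} is the one used by \citet{fenwick} for prefix sums. Lemma \ref{lem:hide} is in the spirit of the reduction to block Krylov methods in \citet{chewi}.

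\section{What if the tuner is told less?}\label{sec:less}

In \citet{gibson} the gradient is evaluated at the estimate itself, and no mode index is supplied. Our lower bounds apply to that model as they stand. The upper bounds extend as follows, with the same exponential dependence on $m$.

\begin{prop}\label{prop:less}
\mbox{}
\begin{enumerate}
\item[(a)] Suppose the cost can be evaluated only at $x_t$, the index $i_t$ is revealed afterwards, and $i_t$ does not depend on the tuner's random choice at step $t$. Under Assumption \ref{a3}, a randomized tuner halves its error bound in expected time at most $(m^2+1)\Theta$, with $\Theta$ as in Theorem \ref{thm:pe}. In the setting of \S\ref{sec:convex}, for any $\delta\in(0,1]$, a randomized tuner has at most $\delta t+m\mathcal N(\epsilon)/\delta$ bad steps among the first $t$, in expectation.
\item[(b)] Suppose $i_t$ is never revealed, but each step allows one gradient and $m+2$ values of $f_t$. Then a deterministic tuner has at most $m(\mathcal N(\epsilon)+1)$ bad steps.
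\item[(c)] Suppose the modes are quadratic, $i_t$ is never revealed, and only $f_t(x_t)$ and $\nabla f_t(x_t)$ are observed. Then a deterministic tuner has at most $7m^4(\mathcal N(\epsilon/4)+1)$ bad steps.
\end{enumerate}
\end{prop}

\begin{proof}
(a) To \emph{probe}, guess the next mode uniformly at random and play the point that the original tuner would query for it. If that mode owes nothing, play the original estimate. The step is passed to the original tuner only if the guess is right.

Under Assumption \ref{a3}, probe at every step. End an epoch after the first block of $T$ steps all of whose modes have been passed on during the epoch, and let $S_k$ be the set of modes passed on. Every earlier block of the epoch contains a step whose mode had not yet been passed on. Each such step succeeds with probability $1/m$, and there are at most $m$ successes. So an epoch has at most $m^2+1$ blocks in expectation, and the proof of Theorem \ref{thm:pe} applies. By Proposition \ref{prop:stab}(c), the points played are no farther from $x^*$ than the latest restart point.

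In the setting of \S\ref{sec:convex}, probe with probability $\delta$ and otherwise play the original estimate. Probes account for at most $\delta t$ bad steps in expectation. A step at which the original estimate is bad is passed on with probability $\delta/m$, and at most $\mathcal N(\epsilon)$ such steps are ever passed on. So their expected number is at most $m\mathcal N(\epsilon)/\delta$.

(b) Keep a list of test points, initially empty, and name each cost by its values at those points. Run the tuner of \S\ref{sec:convex} with names in place of modes. The costs that serve a job have a sum $\tilde F$ that is convex, $mL$-smooth and minimized at $x^*$, with value zero.

The proofs use the identity of a mode in only two inequalities. The first is $\tilde F(y_S)\le v_S$ when $n_S\ge1$. The second is $f_t(\hat x_S)\le\epsilon$ when the name of $f_t$ belongs to the current solved set $S$. Both can be checked from function values. If one fails, then two modes with the same name differ at the point in question. Add that point to the list and restart from $x_0$. Each restart increases the number of distinct names, so there are at most $m$ runs, each with at most $\mathcal N(\epsilon)+1$ bad steps. A step needs values at no more than $m-1$ test points and at $q$, $y_S$ and $x_t$.

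(c) Simulate the tuner of (b) with tolerance $\epsilon/4$. Let $\hat x$ be its estimate. The other points that it might inspect at its next step form a known list $p_1,\dots,p_r$ with $r\le3m$. Play
\[
x(s)=\hat x+\sum_{j=1}^rs^j(p_j-\hat x),
\]
using a new $s$ at each step, small enough that $\norm{x(s)-\hat x}^2\le\epsilon/(2L)$. Record the observations at bad steps only.

For a quadratic mode, the value and gradient at $x(s)$ form a vector polynomial in $s$ of degree at most $6m$. Its coefficients determine the value and gradient at $\hat x$ and at every $p_j$. After $6m^3+1$ records, some polynomial of this degree fits more than $6m^2$ of them. Any such polynomial fits more than $6m$ records from a single mode, and so it is the polynomial of that mode.

Since $\sqrt{f^i}$ is $\sqrt{L/2}$-Lipschitz, this mode has loss greater than $\epsilon/4$ at $\hat x$. Pass it to the simulated tuner as one step and erase the records. Every $6m^3+1$ bad steps thus produce a bad step of the simulation, and (b) gives the bound.
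\end{proof}

For fixed $m$ and $\delta$ and a given horizon $t$, part (a) yields loss $O(LR^2/t^2)$ on all but an expected $2\delta$ fraction of the steps. Parts (b) and (c) rely on exact observations.

\section{Conclusions}\label{sec:conc}

Arbitrarily fast switching among a few costs is compatible with both stability and acceleration. The speed of the best method is set by the number of combinations of costs that it may face. This gives the law $\min\{\kappa,\sqrt{2^m\kappa}\}$, both for parameter convergence under excitation and for the number of large losses without it.

The lower order factors in $m$ remain to be determined. Our hard problems have high dimension, and we have not treated noise or a moving minimizer. We also do not know whether Proposition \ref{prop:less}(c) extends from quadratics to general convex costs.

\appendix
\section{Technical Lemmas}

\begin{lem}[gradient step]\label{lem:gd}
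Let $f$ be convex and $L'$-smooth, with minimum $f(x^*)=0$, and let $x^+=x-\nabla f(x)/L'$. Then
\[
f(x^+)\le f(x)-\frac{\norm{\nabla f(x)}^2}{2L'},\qquad
\norm{x^+-x^*}^2\le\norm{x-x^*}^2-\frac2{L'}f(x).
\]
\end{lem}

\begin{proof}
The first inequality is the quadratic upper bound for smooth functions. For the second, expand the square and use $\nabla f(x)^\top(x-x^*)\ge f(x)+\norm{\nabla f(x)}^2/(2L')$ \citep[Theorem 2.1.5]{nesterov}.
\end{proof}

\begin{lem}[random embedding]\label{lem:hide}
Let $f^i(\xi)=\frac12(\xi-x^*)^\top H_i(\xi-x^*)$ on $\R^N$, with $H_i\succeq0$, and let $K\ge1$. There are random quadratics $\tilde f^i$ on a space of dimension $4KN^2$, with a common minimizer $\tilde x^*$, such that $\norm{\tilde x^*}=\norm{x^*}$ and the Hessian of each sum $\sum_{i\in S}\tilde f^i$ has the same eigenvalues as $\sum_{i\in S}H_i$.

Consider any randomized tuner that starts at $0$ and observes values and gradients, with a signal drawn independently of the embedding. There is an event of probability at least $\frac12$, independent of the signal, on which each of the first $K$ points $\tilde x$ named by the tuner, as an estimate or as a query, has a shadow $\xi\in\R^N$ with these properties.
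\begin{enumerate}
\item[(i)] $\xi$ lies in the span of the vectors $\nabla f^{i_s}(\xi^{(s)})$, where $\xi^{(s)}$ runs over the shadows of the queries already answered.
\item[(ii)] $\norm{\tilde x-\tilde x^*}^2\ge\frac12\norm{\xi-x^*}^2$, and $\tilde f^i(\tilde x)\ge\frac12f^i(\xi)$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $D=4KN$, fix a unit vector $u\in\R^D$, and put $X^*=x^*u^\top$. Let $U$ be a Haar distributed orthogonal transformation of $\R^{N\times D}$ with the Frobenius norm. Define
\[
\tilde f^i(UX)=\tfrac12\operatorname{tr}\bigl((X-X^*)^\top H_i(X-X^*)\bigr),\qquad\tilde x^*=UX^* .
\]
The statements about norms and eigenvalues are immediate. The gradient at $UX$ is $UG$, where $G=H_i(X-X^*)$.

Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_K\in\R^{N\times D}$, independently of the signal and the tuner's coins. We generate $U$ as it is needed. At any time it has been fixed on a subspace $Z$, initially $\{0\}$. Given the past, it is a uniformly random isometry from $Z^\perp$ onto $(UZ)^\perp$.

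Suppose the tuner names its $k$th point $\tilde x$. If $\tilde x$ has a component orthogonal to $UZ$, the preimage of that component has a uniformly random direction in $Z^\perp$. Take this direction to be that of the projection of $\Gamma_k$ on $Z^\perp$, and add it to $Z$. This determines $X=U^{-1}\tilde x$ and all function values at $\tilde x$. If $\tilde x$ is a query, also add $G$ to $Z$, drawing the image of its new component uniformly. By induction, each $X$ lies in the span of the $\Gamma_k$ and the earlier matrices $G$.

Let $Y\subset\R^D$ be the span of the rows of all the $\Gamma_k$. It is a uniformly random subspace of dimension $KN$, so the projection of $u$ on $Y$ has expected squared norm $\frac14$. By Markov's inequality, with probability at least $\frac12$ the projection of $u$ on $Y^\perp$ has norm $\theta\ge1/\sqrt2$. On this event let $w$ be the unit vector along that projection, and define $\xi=Xw/\theta$.

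We have $\Gamma_kw=0$ and $(X-X^*)w=\theta(\xi-x^*)$. Hence $Gw=\theta\nabla f^i(\xi)$, which gives (i). Completing $w$ to an orthonormal basis of $\R^D$, and keeping only the $w$ term in the norm and in the trace, gives (ii).
\end{proof}

\end{document}
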